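# Correlated Anarchy, One Signal at a Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the simplex game of Mertikopoulos and Moustakas, $N$ selfish users choose among $B$ wireless nodes by applying one of $S$ random strategies to one of $M$ broadcast signals. The main result on this game is that its price of anarchy is asymptotically independent of the nodes' strengths and involves $M$ and $B$ only through $M(B-1)$. It was derived by the replica method, under two unproved assumptions. We give a short proof that needs neither. The result holds almost surely as $N\to\infty$, for fixed $B$ and $S$, for $M/N\to\lambda\in(0,\infty)$, and for strengths bounded away from zero. The proof rests on one lemma about the cost of adding a signal. In the same regime, the accompanying replica-symmetric formula is shown to be a lower bound, which is not exact where it predicts a vanishing price.

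*Index Terms*—Wireless networks, correlated equilibrium, price of anarchy, minority game, universality

## I. Introduction

When several wireless networks cover the same area, their users must share them without a central scheduler. Mertikopoulos and Moustakas [1] modelled this situation by the *simplex game*, a many-node extension of the minority game [2], [3]. They found that *the price of anarchy does not depend on the nodes' strengths* [1, Thm. 14] and that *a game with $B$ nodes and $M$ signals has the same price as one with two equal nodes and $M(B-1)$ signals* [1, Thm. 15], both in the limit of many users.

Their derivation computes the integer moments of a partition function. It assumes that these can be continued analytically to the zeroth moment, and that the free energy is self-averaging. It also relies on an analysis of learning dynamics to identify the best equilibrium.

We know of no earlier rigorous proof for this game, but such *universality* statements are familiar from spin glasses [4], [5] and from Lindeberg's replacement method [6]. Three works are closest to ours. Korada and Montanari [7] treat quadratic energies with independent scalar entries. They replace one entry at a time and control a third derivative of the free energy with a correlation inequality. Montanari and Saeed [8] allow dependence within a row, by differentiating along an interpolation path and approximating the resulting Gibbs averages by polynomials. Nakajima and Sun [9] prove self-averaging and universality for Ising perceptrons, where a constraint may annihilate configurations and the effect of adding one needs a separate tail analysis.

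From this literature we borrow the smoothing of a minimum, the replacement of independent pieces, and polynomial approximation. The simplification is that, when a whole signal is added at once, *Jensen's inequality bounds its cost, and that one bound serves for both universality and self-averaging*. The free energy is never differentiated, and no interpolation path, correlation inequality or analytic continuation is needed.

Section II defines the game and the asymptotic regime, and section III reduces the price of anarchy to a minimum over pure profiles. Section IV contains the key lemma. In section V we deduce both theorems of [1] from a single comparison with Gaussian strategies. The appendix, which the main proof does not use, concerns the replica-symmetric formula.

As for notation, $|\cdot|$ is the Euclidean norm and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. Beyond textbook facts, the main proof uses only the following classical inequality [10]. If $p\ge2$ and $\xi_1,\dots,\xi_n$ are real martingale differences (for instance, independent and centred), then

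$$\Big\|\sum_{j=1}^n\xi_j\Big\|_p\le C_p\sqrt n\,\max_j\|\xi_j\|_p, \tag{1}$$

where $C_p$ depends only on $p$.

## II. The Game and Its Geometry

We begin with the model of [1]. Throughout, $d=B-1$ and $D=Md$.

*Definition 1:* A *simplex game* $\mathfrak G$ with $N$ players, $B$ nodes, $M$ signals and $S$ strategies per player consists of:

1) *strengths* $y_1,\dots,y_B>0$ with sum $1$, and *nodes* $\mathbf q_1,\dots,\mathbf q_B\in\mathbb R^d$ such that
$$\mathbf q_r\cdot\mathbf q_l=-1+\frac{\delta_{rl}}{\sqrt{y_ry_l}}; \tag{2}$$

2) independent random vectors $\mathbf c_{is}^m$ ($i\le N$, $s\le S$, $m\le M$) with $\mathrm P(\mathbf c_{is}^m=\mathbf q_r)=y_r$, giving the node that strategy $s$ of player $i$ selects on signal $m$;

3) for each *profile* $\sigma\in\{1,\dots,S\}^N$, the *aggregate bets* and signal-averaged *payoffs*
$$\mathbf b^m(\sigma)=\sum_i\mathbf c^m_{i\sigma_i},\qquad u_i(\sigma)=-\frac1{NM}\sum_m\mathbf c^m_{i\sigma_i}\cdot\mathbf b^m(\sigma).$$

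Thus, on a signal that sends $N_r$ users to node $r$, each of them earns $1-N_r/(y_rN)$.

*Definition 2:* The *frustration* of a profile is

$$R(\sigma)=-\frac1d\sum_iu_i(\sigma)=\frac1{ND}\sum_m|\mathbf b^m(\sigma)|^2.$$

In a *mixed profile* the players choose their strategies independently at random, and $u_i$ and $R$ are averaged over these choices. A mixed profile is a *(constrained correlated) equilibrium* if no player gains by switching to any one of their $S$ strategies. The *price of anarchy* $R(\mathfrak G)$ is the infimum of $R$ over all equilibria.

We study sequences of games in the following regime:

$$N\to\infty,\qquad \frac MN\to\lambda\in(0,\infty),\qquad \min_r y_r\ge y_0, \tag{3}$$

with $B\ge2$, $S\ge1$ and $y_0>0$ fixed. This includes every fixed strength distribution, as in [1], and also lets the strengths vary with $N$. The letter $C$ denotes constants that depend only on $B$, $S$ and $y_0$. Almost sure statements hold however the games are placed on a common probability space.

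The geometry of the nodes enters only through the next lemma.

*Lemma 3:* Each $\mathbf c_{is}^m$ has mean $0$, covariance $\mathbf I_d$ and norm at most $y_0^{-1/2}$.

*Proof:* Let $\mathbf A$ be the $B\times d$ matrix with rows $\sqrt{y_r}\,\mathbf q_r$, and let $\mathbf v$ be the unit vector $(\sqrt{y_r})_r$. By (2), $\mathbf A\mathbf A^{\mathsf T}=\mathbf I_B-\mathbf v\mathbf v^{\mathsf T}$, an orthogonal projection of rank $d$ that annihilates $\mathbf v$. Hence the mean $\mathbf A^{\mathsf T}\mathbf v$ vanishes. The covariance $\mathbf A^{\mathsf T}\mathbf A$ has the same nonzero eigenvalues as $\mathbf A\mathbf A^{\mathsf T}$, so it equals $\mathbf I_d$. Finally, $|\mathbf q_r|^2=1/y_r-1$. ∎

## III. Equilibria and Efficiency

Our first task is to remove the equilibrium constraint. Rosenthal's potential for congestion games [11] does this directly.

*Lemma 4:* In the regime (3), $R(\mathfrak G)-\min_\sigma R(\sigma)\to0$ almost surely.

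*Proof:* Write $\mathbf c_{is}=(\mathbf c_{is}^1,\dots,\mathbf c_{is}^M)\in\mathbb R^D$ and set

$$\Phi(\sigma)=\Big|\sum_j\mathbf c_{j\sigma_j}\Big|^2+\sum_j|\mathbf c_{j\sigma_j}|^2.$$

Expanding the square gives, for each player $i$,

$$\Phi(\sigma)=-2NM\,u_i(\sigma)+\Big|\sum_{j\ne i}\mathbf c_{j\sigma_j}\Big|^2+\sum_{j\ne i}|\mathbf c_{j\sigma_j}|^2.$$

Only the first term depends on $\sigma_i$, so a minimizer $\hat\sigma$ of $\Phi$ is an equilibrium. Moreover, for all $\sigma$,

$$\Big|\frac{\Phi(\sigma)}{ND}-R(\sigma)-1\Big|\le\eta:=\frac1N\sum_{i,s}\Big|\frac{|\mathbf c_{is}|^2}D-1\Big|.$$

Since the frustration of a mixed profile is an average of pure frustrations, we get

$$\min_\sigma R(\sigma)\le R(\mathfrak G)\le R(\hat\sigma)\le\min_\sigma R(\sigma)+2\eta.$$

By lemma 3, $|\mathbf c_{is}|^2-D$ is a sum of $M$ independent, centred, bounded variables. So (1) and the triangle inequality give $\mathbf E\eta^4\le C/M^2$. This is summable in $N$, and therefore $\eta\to0$ almost surely. ∎

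## IV. The Cost of a Signal

The responses to a single signal form an array $\mathbf x=(\mathbf x_{is})$ of $NS$ independent vectors in $\mathbb R^d$, which we call a *layer*. We use two kinds: a *game layer* $\mathbf c$, distributed as in definition 1, and a *Gaussian layer* $\mathbf g$, with standard normal entries.

Fix $\beta>0$. For a nonrandom probability distribution $\mu$ on profiles, define

$$h_{\mathbf x}(\sigma)=\frac1N\Big|\sum_i\mathbf x_{i\sigma_i}\Big|^2,\qquad W(\mu,\mathbf x)=\sum_\sigma\mu(\sigma)e^{-\beta h_{\mathbf x}(\sigma)}\in(0,1].$$

We call $\Delta(\mu,\mathbf x)=-\log W(\mu,\mathbf x)$ the *cost* of the layer. In the next section, $\mu$ will summarize all the other signals. We need to know nothing about it, because the following estimates are uniform.

*Lemma 5:* In the regime (3), for each fixed $\beta>0$:

(i) $\|\Delta(\mu,\mathbf x)\|_4\le C\beta$ for every $\mu$ and both kinds of layer;

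(ii) $\varepsilon_N:=\sup_\mu|\mathbf E\Delta(\mu,\mathbf c)-\mathbf E\Delta(\mu,\mathbf g)|\to0$.

*Proof:* (i) Applying (1) with $p=8$ to each coordinate of $\sum_i\mathbf x_{i\sigma_i}$ gives $\|h_{\mathbf x}(\sigma)\|_4\le C$. By Jensen's inequality,

$$0\le\Delta(\mu,\mathbf x)\le\beta\sum_\sigma\mu(\sigma)h_{\mathbf x}(\sigma),$$

and the triangle inequality gives the claim.

(ii) We first compare the moments of $W$. Fix $k\ge1$. Then $\mathbf EW^k$ is the $\mu^{\otimes k}$-average, over $k$-tuples of profiles $\sigma^1,\dots,\sigma^k$, of $\mathbf Ee^{-\beta|X|^2}$, where

$$X=\frac1{\sqrt N}\sum_iY_i,\qquad Y_i=(\mathbf x_{i\sigma_i^1},\dots,\mathbf x_{i\sigma_i^k})\in\mathbb R^{kd}.$$

The $Y_i$ are independent and $\mathbf E|Y_i|^3\le Ck^3$. By lemma 3, each $Y_i$ has the same mean and covariance for both kinds of layer. Taylor's formula therefore shows that the two values of $\mathbf Ee^{\mathrm it\cdot Y_i/\sqrt N}$ differ by at most $Ck^3|t|^3N^{-3/2}$. These numbers have modulus at most $1$, so the two values of their product $\mathbf Ee^{\mathrm it\cdot X}$ differ by at most $Ck^3|t|^3N^{-1/2}$.

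Averaging over $t\sim\mathcal N(0,2\beta\mathbf I_{kd})$ turns $e^{\mathrm it\cdot X}$ into $e^{-\beta|X|^2}$. Our bound does not depend on the profiles, so

$$\sup_\mu\big|\mathbf EW(\mu,\mathbf c)^k-\mathbf EW(\mu,\mathbf g)^k\big|\to0. \tag{4}$$

Now fix $T>0$. By Weierstrass' theorem, some polynomial $P$ is within $1/T$ of the continuous function $\min\{-\log w,T\}$ on $[0,1]$. Since $(\Delta-T)_+\le\Delta^2/T$, part (i) gives

$$\mathbf E|\Delta-P(W)|\le\frac{1+\mathbf E\Delta^2}T\le\frac{1+C\beta^2}T$$

for every $\mu$ and both kinds of layer. Applying (4) to the finitely many monomials of $P$, we obtain $\limsup_N\varepsilon_N\le2(1+C\beta^2)/T$. Let $T\to\infty$. ∎

The Gaussian average leading to (4) is the Hubbard–Stratonovich step of [1, App. B], confined to one signal. There it is applied to a partition function on an exponential scale, and passing from moments to the logarithm is an assumption. Here $W$ lies in $(0,1]$ and its logarithm is bounded in $L^4$, so Weierstrass' theorem makes the passage.

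## V. The Price of Anarchy

Given independent layers $\mathbf x^1,\dots,\mathbf x^M$, each of either kind, let

$$V=\min_\sigma\sum_mh_{\mathbf x^m}(\sigma),\qquad F=-\log\sum_\sigma\exp\Big(-\beta\sum_mh_{\mathbf x^m}(\sigma)\Big).$$

The sum over $\sigma$ lies between its largest term and $S^N$ times that term. Hence

$$0\le\beta V-F\le N\log S. \tag{5}$$

We write $V_{\mathbf c},F_{\mathbf c}$ when all layers are game layers, and $V_{\mathbf g},F_{\mathbf g}$ when all are Gaussian. Then $V_{\mathbf c}/D=\min_\sigma R(\sigma)$. Its Gaussian counterpart has mean

$$\rho(N,S,D):=\frac{\mathbf EV_{\mathbf g}}D=\frac1{ND}\,\mathbf E\min_\sigma\Big|\sum_i\mathbf g_{i\sigma_i}\Big|^2,$$

where the $\mathbf g_{is}=(\mathbf g^1_{is},\dots,\mathbf g^M_{is})$ are independent standard normal vectors in $\mathbb R^D$. This number does not involve the strengths, and it involves $M$ and $B$ only through $D$.

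*Lemma 6:* In the regime (3), for each fixed $\beta>0$, we have $(F_{\mathbf c}-\mathbf EF_{\mathbf g})/D\to0$ almost surely.

*Proof:* Define $F_m$ like $F$ but with layer $m$ omitted, and let

$$\mu_m(\sigma)=\exp\Big(F_m-\beta\sum_{l\ne m}h_{\mathbf x^l}(\sigma)\Big).$$

Then $\mu_m$ is a probability distribution, and

$$F=F_m+\Delta(\mu_m,\mathbf x^m). \tag{6}$$

Both $F_m$ and $\mu_m$ are functions of the other layers. Conditionally on those layers, lemma 5 therefore applies to the last term of (6).

By part (ii), changing the kind of layer $m$ changes $\mathbf EF$ by at most $\varepsilon_N$. Changing the layers one after another gives

$$|\mathbf EF_{\mathbf c}-\mathbf EF_{\mathbf g}|\le M\varepsilon_N=o(D).$$

For the fluctuations we use the usual martingale decomposition (compare [12]). Let $\mathbf E_m$ denote expectation conditional on the first $m$ game layers. Independence gives $\mathbf E_mF_m=\mathbf E_{m-1}F_m$, so by (6),

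$$\xi_m:=(\mathbf E_m-\mathbf E_{m-1})F_{\mathbf c}=(\mathbf E_m-\mathbf E_{m-1})\Delta(\mu_m,\mathbf c^m).$$

By part (i), $\|\xi_m\|_4\le2C\beta$. As $\sum_m\xi_m=F_{\mathbf c}-\mathbf EF_{\mathbf c}$, inequality (1) yields

$$\mathbf E\Big(\frac{F_{\mathbf c}-\mathbf EF_{\mathbf c}}D\Big)^4\le\frac{C\beta^4}{M^2}.$$

This is summable in $N$, so $(F_{\mathbf c}-\mathbf EF_{\mathbf c})/D\to0$ almost surely. ∎

We can now identify the price of anarchy.

*Theorem 7 (Universality of Anarchy):* In the regime (3), almost surely,

$$R(\mathfrak G)-\rho(N,S,D)\to0\qquad\text{and}\qquad\frac{R(\mathfrak G)}{\rho(N,S,D)}\to1.$$

*Proof:* Applying (5) to both kinds of layer gives

$$\Big|\frac{V_{\mathbf c}}D-\rho\Big|\le\frac{|F_{\mathbf c}-\mathbf EF_{\mathbf g}|}{\beta D}+\frac{N\log S}{\beta D}.$$

By lemmas 4 and 6, almost surely $\limsup_N|R(\mathfrak G)-\rho|\le(\log S)/(\beta\lambda d)$ for every positive integer $\beta$. This proves the first claim.

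The second follows once $\rho$ is bounded away from zero. For each $\sigma$, the variable $\sum_mh_{\mathbf g^m}(\sigma)$ is chi-squared with $D$ degrees of freedom. So (5) and Jensen's inequality give, for every $\beta>0$,

$$\beta D\rho\ge\mathbf EF_{\mathbf g}\ge-\log\mathbf Ee^{-F_{\mathbf g}}=\frac D2\log(1+2\beta)-N\log S.$$

For $1+2\beta=eS^{2N/D}$ the right side equals $D/2$. Therefore

$$\rho(N,S,D)\ge\frac1{eS^{2N/D}-1}, \tag{7}$$

and this bound has a positive limit. ∎

*Corollary 8 (Strengths and Choices):* Let $\mathfrak G$ and $\mathfrak G'$ be two sequences of simplex games, each in a regime of the form (3). Suppose that they have the same $N$ and $S$, and that $M(B-1)=M'(B'-1)$. Then, almost surely,

$$R(\mathfrak G)-R(\mathfrak G')\to0\qquad\text{and}\qquad R(\mathfrak G)/R(\mathfrak G')\to1.$$

*Proof:* Theorem 7 compares both prices with the same $\rho(N,S,D)$. ∎

Taking $B'=B$ and $M'=M$, with any two strength distributions, gives Theorem 14 of [1]. Taking $B'=2$, equal strengths and $M'=M(B-1)$ gives Theorem 15.

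Under a third assumption, replica symmetry, [1, eq. (32)] also estimates the price of anarchy by

$$R_{\rm RS}=\Big(1-\sqrt{\lambda_c/\lambda}\Big)_+^2,\qquad\lambda_c=\frac{\kappa^2}{B-1},$$

where $\kappa$ is the expected maximum of $S$ independent standard normal variables. That assumption is acknowledged there to be an approximation, and replica calculations indicate that it fails already for the binary game [13]. The following statement is what we can prove about the estimate.

*Proposition 9:* In the regime (3), almost surely,

$$\liminf_N R(\mathfrak G)\ge\max\Big\{R_{\rm RS},\ \frac1{eS^{2/(\lambda(B-1))}-1}\Big\}.$$

In particular, $R_{\rm RS}$ is not exact when $\lambda\le\lambda_c$: it vanishes there, while the price of anarchy stays bounded away from zero.

The proof is in the appendix.

## VI. Conclusions

In the regime (3), the price of anarchy of a simplex game is almost surely equivalent to a number determined by $N$, $S$ and $M(B-1)$. The reason is that the expected cost of a signal depends asymptotically on just the first two moments of the strategies, and the geometry of the simplex makes these standard. Replacing the signals one by one then leaves a Gaussian problem in dimension $M(B-1)$.

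We have not shown that $\rho$ converges, and the two theorems of [1] do not assert this. Nor have we used or reproved the separate claim [1, Thm. 11] that exponential learning reaches the best equilibrium. For the price of anarchy, lemma 4 takes its place.

## Appendix
### The Replica-Symmetric Bound

We use Gordon's inequality [14], as Stojnic does for the negative Hopfield model [15]. Let $\mathbf G$ be a $D\times n$ matrix with independent standard normal entries, and let $\mathbf z\in\mathbb R^n$ and $\mathbf z'\in\mathbb R^D$ be standard normal vectors. The inequality states that, for any finite set $\mathscr T$ of unit vectors in $\mathbb R^n$,

$$\mathbf E\min_{\mathbf w\in\mathscr T}|\mathbf G\mathbf w|\ge\mathbf E|\mathbf z'|-\mathbf E\max_{\mathbf w\in\mathscr T}\mathbf z\cdot\mathbf w.$$

*Proof of proposition 9:* By theorem 7 it suffices to bound $\liminf\rho$, and (7) supplies the second term of the maximum. For the first, take $n=NS$ and let $\mathscr T$ consist of the vectors $N^{-1/2}\sum_i\mathbf e_{i\sigma_i}$, where $(\mathbf e_{is})$ is the standard basis. Then $\min_{\mathscr T}|\mathbf G\mathbf w|^2$ has the law of $V_{\mathbf g}$, and $\mathbf E\max_{\mathscr T}\mathbf z\cdot\mathbf w=\kappa\sqrt N$. Since $\mathbf E|\mathbf z'|/\sqrt D\to1$,

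$$\rho\ge\frac{\big(\mathbf E\sqrt{V_{\mathbf g}}\big)^2}D\ge\Big(\frac{\mathbf E|\mathbf z'|}{\sqrt D}-\kappa\sqrt{\frac ND}\Big)_+^2\longrightarrow R_{\rm RS}.\qquad∎$$
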